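# Peak Effects under Linear and Nonlinear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far control can reduce the transient peak of a linear difference equation with $n$ states. Suppose that some control law, however nonlinear, keeps the peak below $\eta$ in a given norm. We show that a static linear feedback with a quadratic Lyapunov function then keeps it below $\sqrt n+2n\eta$. The factor $n$ is unavoidable: for some single-input systems, every linear time-invariant controller with $N$ internal states loses a factor arbitrarily close to $\frac2\pi(n-N-3)$ or more. If linear controllers may vary in time and use unlimited memory, the worst loss in the Euclidean norm is $(1+o(1))\sqrt{2n/\pi}$. We also obtain a continuous-time version of the upper bound and an analogue of John's ellipsoid theorem for controlled invariant sets.

## 1 Introduction

A solution of a stable linear difference equation may move far from the origin before it converges. This is called the peak effect [15]. Danilova, Kulakova and Polyak [5] traced the non-monotone behavior of the Heavy Ball method to it. They proposed to bound the deviations, and to guide the choice of parameters, by a Lyapunov function. This raises a general question. What is lost by insisting on a linear update with constant coefficients and a Lyapunov certificate, when restarts and other nonlinear or time-varying rules are also available?

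The natural setting for the question is the controlled equation

$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

Lower bounds on peaks for prescribed closed-loop poles are given, in continuous time, in [10, 16]. The standard design finds a static feedback together with a quadratic Lyapunov function by solving a linear matrix inequality [4, 9, 17]. Other designs use dynamic linear controllers [21] or minimize the Kreiss constant [2]. Hinrichsen, Plischke and Wirth [9] characterized the transient bounds that a quadratic function can certify, and left the general case open. Polyak, Shcherbakov and Smirnov [15] single out minimum-peak feedback and lower estimates of peaks as important problems. We know of no earlier guarantee that compares any of these designs with the best possible control.

The closest work is the recent preprint [1]. It treats equations without control in the Euclidean norm, and finds the sharp factor by which the best quadratic Lyapunov bound can exceed the peak. There the trajectories are given and only the certificate loses. With control, the feedback itself may lose. In the related problem of rejecting bounded disturbances, optimal linear state feedback may have to be dynamic [6], and nonlinear controllers may do better than linear ones [20].

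Our goal is to determine these losses for the peak effect. For the Euclidean norm, the worst ratio between the best peak within a class of controllers and the best peak over all controls is as follows.

| Class of controllers | Worst ratio |
|---|---|
| static linear, with or without a quadratic Lyapunov certificate | between $\frac2\pi(n-2)$ and $2n+\sqrt n$ |
| linear time-invariant, $N$ internal states | between $\frac2\pi(n-N-3)$ and $2n+\sqrt n$ |
| all linear controllers | $(1+o(1))\sqrt{2n/\pi}$ |

The upper bound $2n+\sqrt n$ holds in every norm. Thus the standard design always has a guarantee against nonlinear control, and no other way of choosing a static linear gain improves the order of this guarantee.

Section 2 defines the peaks to be compared. Section 3 analyzes the limits of linear controllers. In Section 4 we construct the Lyapunov function and the feedback, and apply them to constrained systems. Section 5 lists the questions that remain.

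## 2 Peak effect for controlled difference equations

Fix a norm $\|\cdot\|$ on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The *peak* of a control law for (1) is

$$\sup_{\|x_0\|\le1}\ \sup_{k\ge0}\|x_k\|.$$

We compare the infima of the peak over three classes of laws.

- $\eta_*$ is the infimum over all laws. The whole control sequence may depend on $x_0$ in an arbitrary way.
- $\eta_{\rm lin}$ is the infimum over linear laws $u_k=L_kx_0$. Every linear controller started at rest generates such a law, even if it is time-varying and has memory.
- $\eta_N$ is the infimum over linear time-invariant controllers with an internal state $v_k\in\mathbb R^N$:
$$u_k=F_1x_k+F_2v_k,\qquad v_{k+1}=F_3x_k+F_4v_k,\qquad v_0=0.$$
The size of $v_k$ is not counted in the peak. The case $N=0$ is static feedback $u_k=Fx_k$.

Further, let $\eta_{\rm quad}$ be the infimum of the numbers $\gamma$ for which there are a matrix $F$ and a quadratic form $V$ with

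$$V((A+BF)x)\le V(x),\qquad \gamma^{-2}\|x\|^2\le V(x)\le\|x\|^2\qquad\text{for all }x. \tag{2}$$

Under (2) the feedback $u=Fx$ gives $\|x_k\|\le\gamma\|x_0\|$. Hence

$$1\le\eta_*\le\eta_{\rm lin}\le\eta_N\le\eta_0\le\eta_{\rm quad}.$$

A sequence is a trajectory of (1) exactly when $x_{k+1}-Ax_k\in\operatorname{Im}B$ for all $k$. This property survives pointwise limits. So if $\eta_*<\infty$, every $x_0$ starts a trajectory with $\sup_k\|x_k\|\le\eta_*\|x_0\|$.

The definitions ask only for boundedness. To impose a convergence rate, $\|x_k\|\le\eta q^k\|x_0\|$, replace $A$ by $A/q$. All results below therefore also hold at any prescribed rate $q$.

## 3 Analysis of linear feedback

### 3.1 The test system

Let $n\ge3$ and $r=\lfloor(n-1)/2\rfloor$. Choose $\omega_1,\dots,\omega_r$ so that these numbers together with $\pi$ are linearly independent over $\mathbb Q$. For parameters $\delta_j\in(0,1)$ put

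$$\zeta_j=e^{i\omega_j},\qquad w_j=(1-\delta_j)\bar\zeta_j .$$

The test system has one real input $u$, a real state $y$, and a state $z\in\mathbb C^r$. We identify $\mathbb C^r$ with $\mathbb R^{2r}$ and denote the real inner product by $(\cdot,\cdot)$. The equations are

$$z^j_{k+1}=\frac{z^j_k-\delta_ju_k}{w_j}\quad(j=1,\dots,r),\qquad y_{k+1}=u_k. \tag{3}$$

If $n$ is even, we add one more state, which is reset to zero at every step.

For a bounded real sequence $u$ define $\ell(u)\in\mathbb C^r$ by

$$\ell_j(u)=\delta_j\sum_{k\ge0}w_j^ku_k .$$

The map $\ell$ is onto, because the $2r$ numbers $w_j,\bar w_j$ are distinct. From (3),

$$z_k^j=w_j^{-k}\Big(z_0^j-\delta_j\sum_{l<k}w_j^lu_l\Big).$$

So for bounded $u$, the sequence $z_k$ is bounded exactly when $\ell(u)=z_0$. In that case $|z_k^j|\le\|u\|_\infty$ for all $j$ and $k$.

The next lemma reduces the peak of the state to the amplitude of the control.

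**Lemma 1.** *Let $\mathcal E\subset\mathbb R^{2r}$ be a nondegenerate ellipsoid centered at the origin. Suppose that every $z\in\mathcal E$ equals $\ell(u(z))$ for some sequence with $\|u(z)\|_\infty\le1$. Then there is a constant $c$ such that, for each $\varepsilon\in(0,1)$, the test system can be written in coordinates with the following properties for the Euclidean norm.*

*(a) We have $\eta_*\le1/\varepsilon+c$. If $u(z)$ is linear in $z$, then also $\eta_{\rm lin}\le1/\varepsilon+c$.*

*(b) Let a linear controller with finite peak $\eta$ start at $z_0\in\mathcal E$, with all other states zero. Then its controls satisfy $\ell(u)=z_0$ and $\|u\|_\infty\le\varepsilon\eta$.*

*Proof.* Write $\mathcal E=\{z:|Ez|\le1\}$ and replace the coordinate $z$ by $\varepsilon Ez$.

If $|x_0|\le1$, then $\varepsilon z_0\in\mathcal E$. The control $\varepsilon^{-1}u(\varepsilon z_0)$ gives $|y_k|\le1/\varepsilon$ and $|\varepsilon Ez_k|\le\sqrt r\,\|E\|$. This proves (a) with $c=\sqrt r\,\|E\|+1$.

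In (b) we have $|x_0|\le\varepsilon$, so $|x_k|\le\varepsilon\eta$ for all $k$. Hence $|u_k|=|y_{k+1}|\le\varepsilon\eta$, and $z_k$ is bounded. ∎

### 3.2 Time-invariant controllers

Take $\delta_j=\delta^j$ with $\delta$ small. The unstable modes of (3) then have different frequencies and widely separated time scales. A time-varying controller can serve them one after another. We will see that a time-invariant controller of low order has to act on most of them from the start, so that its efforts add up.

We say that a sequence has *order at most $\nu$* if $u_k=c^\top T^kx$ for some real $\nu\times\nu$ matrix $T$ and real vectors $c,x$.

**Lemma 2.** *Let $\delta_j=\delta^j$, and let $\delta\to0$ along a sequence. Suppose that sequences $u^\delta$ of order at most $2r+1+N$ satisfy $\|u^\delta\|_\infty\le M$ and $\ell_j(u^\delta)\to2/\pi$ for all $j$. Then*

$$M\ge\frac4\pi\Big(r-\Big\lfloor\frac{N+1}2\Big\rfloor\Big).$$

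*Proof.* Put $\nu=2r+1+N$. The generating function of $u^\delta$ has the form

$$f^\delta(w)=\sum_ku_k^\delta w^k=\frac{g^\delta(w)}{p^\delta(w)},\qquad p^\delta(w)=\prod_{l=1}^{\nu}(1-\mu_l^\delta w),$$

with real polynomials $g^\delta,p^\delta$ and $\deg g^\delta<\nu$. Since $f^\delta$ is analytic in the unit disc, we may cancel the factors with $|\mu_l^\delta|>1$ and replace those $\mu_l^\delta$ by zero. The coefficients of $g^\delta=p^\delta f^\delta$ are then bounded by $2^\nu M$.

Passing to a subsequence, we may assume that $\mu_l^\delta\to\mu_l$, $g^\delta\to g$ and $u^\delta\to u$ pointwise. The limit $u$ is bounded by $M$ and has generating function $f=g/p$, where $p=\prod_l(1-\mu_lw)$ is real.

*Location of the roots.* We have $|f^\delta(w_j)|=|\ell_j(u^\delta)|/\delta_j\to\infty$, while $g^\delta(w_j)$ stays bounded. Hence $p(\bar\zeta_j)=0$. So the list $\mu_1,\dots,\mu_\nu$ contains the $2r$ distinct numbers $\zeta_j,\bar\zeta_j$. Call its other $N+1$ entries *spare*. They include at most $\lfloor(N+1)/2\rfloor$ non-real conjugate pairs.

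By the choice of the $\omega_j$, each element of the multiplicative group generated by $\zeta_1,\dots,\zeta_r$ has a unique expression $\prod_j\zeta_j^{m_j}$ with integer exponents. In particular, $-1$ is not in this group. For each non-real spare pair in the group, delete one index $j$ with $m_j\ne0$. Let $J$ be the set of remaining indices, and let $\Gamma$ be the group generated by $\zeta_j$, $j\in J$. Then:

- $|J|\ge r-\lfloor(N+1)/2\rfloor$;
- the only entries of the list that can lie in $\Gamma$ are $1$ and $\zeta_j,\bar\zeta_j$ with $j\in J$;
- each $\zeta_j$ with $j\in J$ occurs in the list exactly once.

*Amplitudes.* For $|\zeta|=1$ define the Abel mean

$$\hat u(\zeta)=\lim_{\rho\uparrow1}\,(1-\rho)\sum_k\rho^k\bar\zeta^ku_k=\lim_{\rho\uparrow1}\,(1-\rho)f(\rho\bar\zeta).$$

The limit exists because $f$ is rational and $u$ is bounded. It is zero unless $\zeta$ is in the list.

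Fix $j\in J$, and let $\mu^\delta$ be the unique entry that tends to $\zeta_j$. The functions $h^\delta(w)=(1-\mu^\delta w)f^\delta(w)$ converge to $(1-\zeta_jw)f(w)$ uniformly near $\bar\zeta_j$. Thus $h^\delta(w_j)\to\hat u(\zeta_j)$. Since $|\mu^\delta|\le1$, we have $|1-\mu^\delta w_j|\ge\delta_j$, and so

$$|\ell_j(u^\delta)|=\frac{\delta_j\,|h^\delta(w_j)|}{|1-\mu^\delta w_j|}\le|h^\delta(w_j)|.$$

Therefore $|\hat u(\zeta_j)|\ge2/\pi$ for every $j\in J$.

*The amplitudes add.* We use the classical product argument for independent frequencies. Let

$$\mathcal F_K(\theta)=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)e^{il\theta}\ge0$$

be the Fejér kernel, and put $W_k=\prod_{j\in J}\mathcal F_K(\omega_jk+\varphi_j)$. This is a nonnegative finite combination of sequences $\zeta^k$ with $\zeta\in\Gamma$, and its Abel mean is $1$. Hence the Abel mean of $u_kW_k$ has modulus at most $M$. By the properties of $\Gamma$, this mean equals

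$$\hat u(1)+2\Big(1-\frac1K\Big)\sum_{j\in J}\operatorname{Re}\big(e^{-i\varphi_j}\hat u(\zeta_j)\big).$$

Choose the phases so that the real parts equal $\pm|\hat u(\zeta_j)|$, all with the sign of the real number $\hat u(1)$. Letting $K\to\infty$ gives $M\ge\frac4\pi|J|$. ∎

**Theorem 1.** *Let $n\ge3$, $N\ge0$ and*

$$0<M<\frac4\pi\Big(\Big\lfloor\frac{n-1}2\Big\rfloor-\Big\lfloor\frac{N+1}2\Big\rfloor\Big).$$

*Then there is a real single-input system with $n$ states for which, in the Euclidean norm, $\eta_{\rm lin}<\infty$ and*

$$\eta_N\ge M\eta_{\rm lin}\ge M\eta_* .$$

*Proof.* Take $\delta_j=\delta^j$. Define a control $\bar u$ by

$$\bar u_k=\operatorname{sign}\cos(\omega_jk)\qquad\text{for }\ \delta^{-j+1/2}\le k<\delta^{-j-1/2},\quad j=1,\dots,r,$$

and by $\bar u_k=0$ elsewhere. These time windows are disjoint. The weights $\delta_j(1-\delta_j)^k$ sum to one, and their mass outside the $j$-th window tends to zero with $\delta$. By equidistribution of $\omega_jk$ modulo $2\pi$,

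$$\ell_j(\bar u)\to\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}\operatorname{sign}\cos\theta\,d\theta=\frac2\pi .$$

Put $\bar z=\ell(\bar u)$. Choose $M'>M$ still below the bound in the theorem. By Lemma 2, we can fix a small $\delta$ such that every bounded sequence $u$ of order at most $2r+1+N$ with $\ell(u)=\bar z$ has $\|u\|_\infty>M'$.

Let $z\mapsto u(z)$ be a linear right inverse of $\ell$ with $u(\bar z)=\bar u$. The set $\{z:\|u(z)\|_\infty\le1\}$ is convex and symmetric, and it contains $\bar z$ and a neighborhood of the origin. So for any $\theta<1$ it contains a centered nondegenerate ellipsoid $\mathcal E$ with $\theta\bar z\in\mathcal E$. Take $\theta$ with $\theta M'>M$ and apply Lemma 1. Part (a) gives $\eta_{\rm lin}\le1/\varepsilon+c$.

Now start a controller with $N$ internal states and finite peak $\eta$ at $z_0=\theta\bar z$, with the other states zero. The additional state for even $n$ stays zero. So the controls form a sequence of order at most $2r+1+N$, and part (b) gives $\varepsilon\eta>\theta M'$. For small $\varepsilon$ we obtain $\eta_N\ge\theta M'/\varepsilon\ge M\eta_{\rm lin}$. ∎

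The upper limit for $M$ in Theorem 1 is at least $\frac2\pi(n-N-3)$, and at least $\frac2\pi(n-2)$ when $N=0$. The better controller in the proof is itself linear, so this loss comes from time invariance and low order alone.

### 3.3 Arbitrary linear controllers

We now measure the loss that is due to linearity alone. Put

$$\lambda_n=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}=(1+o(1))\sqrt{2n/\pi},$$

where $\Gamma$ now denotes the gamma function. This is the projection constant of Euclidean space [7]. The upper bounds below are the classical averaging arguments for projection constants [7, 12], applied to trajectories. The new point is that a system with only $n$ states attains the Euclidean bound asymptotically.

We use the sharp Khintchine inequality for Steinhaus variables [13, 18]. It states that if $\epsilon_j$ are independent and uniform on the unit circle, then for all $a\in\mathbb C^r$,

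$$\mathbb E\Big|\sum_ja_j\epsilon_j\Big|\ge\frac{\sqrt\pi}2\,|a|. \tag{4}$$

**Theorem 2.** *In every norm, $\eta_{\rm lin}\le\sqrt n\,\eta_*$. In the Euclidean norm, $\eta_{\rm lin}\le\lambda_n\eta_*$. Conversely, for $n\ge3$ and every $M<\sqrt{2(n-2)/\pi}$, there is a real single-input system with $n$ states for which, in the Euclidean norm, $\eta_*<\infty$ and $\eta_{\rm lin}\ge M\eta_*$.*

*Proof.* Suppose that $x=\sum_i\phi_i(x)\xi_i$ for all $x$, with finitely many linear functionals $\phi_i$ and vectors $\|\xi_i\|\le1$. Suppose also that $\sum_i|\phi_i(x)|\le\lambda\|x\|$. Combining optimal controls for the initial states $\xi_i$ with the coefficients $\phi_i(x_0)$ gives $\eta_{\rm lin}\le\lambda\eta_*$.

For a general norm we use John's theorem [11]. In suitable coordinates $|x|\le\|x\|$, and there are $c_i>0$ and vectors with $\|\xi_i\|=|\xi_i|=1$ such that $\sum_ic_i\xi_i\xi_i^\top=I$. Then $\sum_ic_i=n$, and the Cauchy–Schwarz inequality gives $\sum_ic_i|(x,\xi_i)|\le\sqrt n\,|x|\le\sqrt n\,\|x\|$.

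For the Euclidean norm, let finitely supported probability measures $\sigma$ on the unit sphere converge weakly to the uniform measure. Then $S_\sigma=n\int\xi\xi^\top d\sigma\to I$, and

$$x=n\int(S_\sigma^{-1}x,\xi)\,\xi\,d\sigma,\qquad n\int|(S_\sigma^{-1}x,\xi)|\,d\sigma\to\lambda_n|x|,$$

uniformly on the unit ball. This proves both upper bounds.

For the converse, take the test system with all $\delta_j$ equal to $\delta$. Put $b_k=(\bar\zeta_1^k,\dots,\bar\zeta_r^k)$, so that $|b_k|=\sqrt r$ and $\ell(u)=\delta\sum_k(1-\delta)^ku_kb_k$. The compact convex set $\{\ell(u):\|u\|_\infty\le1\}$ has support function

$$a\mapsto\delta\sum_k(1-\delta)^k|(a,b_k)|.$$

By the Kronecker–Weyl theorem, rotation invariance and (4), as $\delta\to0$ this tends to

$$\mathbb E\Big|\operatorname{Re}\sum_ja_j\epsilon_j\Big|=\frac2\pi\,\mathbb E\Big|\sum_ja_j\epsilon_j\Big|\ge\frac{|a|}{\sqrt\pi}.$$

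The support functions are $\sqrt r$-Lipschitz, so the convergence is uniform on the unit sphere. Hence for any $\theta<1$ and small $\delta$, Lemma 1 applies to the ball $\mathcal E$ of radius $\theta/\sqrt\pi$.

Consider a linear controller with finite peak $\eta$, started with all states other than $z_0$ equal to zero. Its controls have the form $u_k=(g_k,z_0)$. By Lemma 1(b),

$$I_{2r}=\delta\sum_k(1-\delta)^kb_kg_k^\top,\qquad \frac\theta{\sqrt\pi}\sup_k|g_k|\le\varepsilon\eta .$$

Taking the trace gives $2r\le\sqrt r\sup_k|g_k|$. Thus $\eta_{\rm lin}\ge2\theta\sqrt{r/\pi}\,/\varepsilon$, while $\eta_*\le1/\varepsilon+c$. Since $2r\ge n-2$, the claim follows on taking $\theta$ close to $1$ and then $\varepsilon$ small. ∎

## 4 Lyapunov function for minimum-peak feedback

We now show that the loss in Theorem 1 is, up to a constant, the largest possible. Throughout this section the norm $\|\cdot\|$ is arbitrary and

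$$d=n-\operatorname{rank}B .$$

### 4.1 Construction of the Lyapunov function

**Discrete case.** We look for $V(x)=x^\top Q^{-1}x$. Let $\mathcal Q$ be the set of symmetric matrices $Q$ such that $\xi\xi^\top\preceq Q$ whenever $\|\xi\|\le1$. It is nonempty, closed and convex, and its elements are positive definite.

The bound $V(x)\le\|x\|^2$ in (2) means that $Q\in\mathcal Q$. The bound $V(x)\ge\gamma^{-2}\|x\|^2$ means that

$$a^\top Qa\le\gamma^2\qquad\text{for all }a\text{ in the unit ball of the dual norm.} \tag{5}$$

A feedback that makes $V$ non-increasing exists if and only if

$$v^\top(AQA^\top-Q)v\le0\qquad\text{whenever }B^\top v=0. \tag{6}$$

This is the usual elimination of the gain [4]. To check it, use coordinates in which $Q=I$, and let $\Pi$ be the orthogonal projector onto $\ker B^\top$. Condition (6) says that $\Pi A$ is a contraction. It is necessary because $\Pi(A+BF)=\Pi A$. It is sufficient because $F=-B^+A$ gives $A+BF=\Pi A$, where $B^+$ is the pseudoinverse. In the original coordinates this gain is

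$$F=-(Q^{-1/2}B)^+Q^{-1/2}A. \tag{7}$$

We will solve (5) and (6) by duality. The dual of the Stein inequality is also the starting point of [1] for equations without control. The key fact here is that a dual solution yields a linear identity, valid along *every* bounded controlled trajectory, whose coefficients are summable. The bound on their sum adapts the comparison of peak and RMS gains by Boyd and Doyle [3].

**Lemma 3.** *Let $\eta_*<\infty$ and $\gamma=\sqrt n+2d\eta_*$. Suppose that $Z\succeq0$, $X\succ0$, $Y\succ0$ and $t>0$ satisfy*

$$ZB=0,\qquad A^\top ZA+Y=Z+X,\qquad x^\top Yx\le t\|x\|^2\ \text{ for all }x .$$

*Then there is $Q\in\mathcal Q$ with $\operatorname{tr}QX\le\gamma^2t$.*

*Proof.* Since $ZB=0$, we can write $Z=S^\top S$ with a $d\times n$ matrix $S$ such that $SB=0$. Put $C=X^{1/2}$ and $D=Y^{1/2}$. Then

$$|Sx|^2+|Cx|^2=|SAx|^2+|Dx|^2\qquad\text{for all }x.$$

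Hence there is an orthogonal matrix of size $d+n$ such that

$$\begin{pmatrix}Sx\\Cx\end{pmatrix}=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}\begin{pmatrix}SAx\\Dx\end{pmatrix}\qquad\text{for all }x. \tag{8}$$

Orthogonality gives $U_{21}^\top U_{21}=I_d-U_{11}^\top U_{11}$ and $U_{12}U_{12}^\top=I_d-U_{11}U_{11}^\top$. Put $\alpha_i=\|U_{21}U_{11}^i\|_F$ and $\beta_i=\|U_{11}^iU_{12}\|_F$. Telescoping shows that

$$\sum_{i\ge0}\alpha_i^2\le d,\qquad \sum_{i\ge0}\beta_i^2\le d.$$

Define

$$\Theta_0=U_{22},\qquad \Theta_k=U_{21}U_{11}^{k-1}U_{12}\quad(k\ge1),\qquad \theta_k=\|\Theta_k\|_F .$$

Splitting the power of $U_{11}$ in the middle gives $\theta_{2i+1}\le\alpha_i\beta_i$ and $\theta_{2i+2}\le\alpha_i\beta_{i+1}$. Also, $U_{22}$ is an $n\times n$ contraction. Therefore

$$\theta_0\le\sqrt n,\qquad \sum_{k\ge1}\theta_k\le2d. \tag{9}$$

Along any trajectory of (1) we have $SAx_k=Sx_{k+1}$, whatever the controls are. Use the second row of (8) at $x_0$, and then the first row at $x_1,\dots,x_K$. This gives

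$$Cx_0=\sum_{k=0}^K\Theta_kDx_k+U_{21}U_{11}^KSx_{K+1}.$$

If the trajectory is bounded, the last term tends to zero because $\alpha_K\to0$.

Let $\|\xi\|\le1$, and take a trajectory from $x_0=\xi$ that is bounded by $\eta_*$. Set $c_0=1$ and $c_k=\eta_*$ for $k\ge1$, so that $|Dx_k|\le c_k\sqrt t$. By (9), $\sigma=\sum_kc_k\theta_k\le\gamma$. In the sums below we omit the indices with $\theta_k=0$. For every vector $v$, the Cauchy–Schwarz inequality gives

$$(v^\top C\xi)^2\le t\Big(\sum_kc_k|\Theta_k^\top v|\Big)^2\le v^\top Gv,\qquad G=t\sigma\sum_k\frac{c_k}{\theta_k}\,\Theta_k\Theta_k^\top .$$

The matrix $G$ does not depend on $\xi$, and $\operatorname{tr}G=t\sigma^2$. So $Q=C^{-1}GC^{-1}$ belongs to $\mathcal Q$, and $\operatorname{tr}QX=\operatorname{tr}G\le\gamma^2t$. ∎

**Theorem 3.** *Let the norm be arbitrary and let $\eta_*<\infty$. Then there are a static feedback $u=Fx$ and a quadratic Lyapunov function $V$ that satisfy (2) with $\gamma=\sqrt n+2d\eta_*$. In particular,*

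$$\eta_*\le\eta_0\le\eta_{\rm quad}\le\sqrt n+2d\eta_* .$$

*Proof.* Let $\Omega$ be the convex hull of the triples $(Z,Y,t)$ of the following two kinds:

- $(Z,0,0)$, where $Z\succeq0$, $ZB=0$ and $\operatorname{tr}Z=1$;
- $(0,aa^\top,1)$, where $a$ lies in the unit ball of the dual norm.

The set $\Omega$ is compact. Each of its elements satisfies $Z\succeq0$, $ZB=0$, $Y\succeq0$ and $x^\top Yx\le t\|x\|^2$. Put

$$\Phi(Q)=\max_{(Z,Y,t)\in\Omega}\Big[\operatorname{tr}Q\,(A^\top ZA-Z+Y)-\gamma^2t\Big].$$

The inequality $\Phi(Q)\le0$ is equivalent to (5) and (6) together. The triples of the second kind show that $\Phi$ has bounded sublevel sets on $\mathcal Q$, so it attains its minimum there.

The bracket is affine in each of its two arguments, $\mathcal Q$ is convex, and $\Omega$ is convex and compact. By the minimax theorem [19], it is therefore enough to prove, for each $(Z,Y,t)\in\Omega$, that

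$$\inf_{Q\in\mathcal Q}\operatorname{tr}QX\le\gamma^2t,\qquad\text{where }X=A^\top ZA-Z+Y .$$

If $v^\top Xv<0$ for some $v$, the infimum is $-\infty$, since $\mathcal Q$ is closed under adding positive multiples of $vv^\top$.

If $X\succeq0$, choose $c$ with $|x|^2\le c\|x\|^2$. Apply Lemma 3 to $Z$, $X+\varepsilon I$, $Y+\varepsilon I$ and $t+c\varepsilon$. It gives $Q\in\mathcal Q$ with

$$\operatorname{tr}QX\le\operatorname{tr}Q(X+\varepsilon I)\le\gamma^2(t+c\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof. ∎

Theorem 3 is informative even without control. Take the companion matrix of a stable scalar equation of order $n$, with $B=0$ and the maximum norm used in [5, 15]. Then some monotone quadratic function overestimates the worst peak by a factor of at most $2n+\sqrt n$. The Heavy Ball method on a quadratic objective splits into equations of order two. So in each eigendirection this factor is at most $4+\sqrt2$, for all convergent parameters and all condition numbers.

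**Continuous case.** The same bound holds for $\dot x=Ax+Bu$, with an arbitrarily small loss in the decay rate.

**Theorem 4.** *Suppose that for every $x(0)$ some locally integrable control gives $\|x(t)\|\le\eta e^{-\sigma t}\|x(0)\|$ for all $t\ge0$. Put $\gamma=\sqrt n+2d\eta$. Then there is a quadratic form $V$ with $\gamma^{-2}\|x\|^2\le V(x)\le\|x\|^2$ that has the following property. For every $\sigma'<\sigma$, some feedback $u=Fx$ makes $e^{2\sigma't}V(x(t))$ non-increasing. In particular,*

$$\|x(t)\|\le\gamma e^{-\sigma't}\|x(0)\| .$$

*Proof.* Replacing $A$ by $A+\sigma I$, we may assume that $\sigma=0$. Take a trajectory bounded by $\eta\|x(0)\|$. For small $h>0$ put $x_0=x(0)$ and

$$x_k=\int_0^\infty\frac{t^{k-1}e^{-t/h}}{h^k(k-1)!}\,x(t)\,dt\qquad(k\ge1).$$

The weights are probability densities, so $\|x_k\|\le\eta\|x_0\|$.

If $B^\top v=0$, then $\frac d{dt}v^\top x=v^\top Ax$. Integration by parts gives $v^\top(x_k-x_{k-1}-hAx_k)=0$. Thus $x_k$ is a trajectory of the discrete system with matrices $(I-hA)^{-1}$ and $(I-hA)^{-1}B$, and this system has $\eta_*\le\eta$.

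Theorem 3 provides $Q_h\in\mathcal Q$ that satisfies (5), and satisfies (6) for the discrete system. The latter condition is equivalent to

$$v^\top\big(AQ_h+Q_hA^\top-hAQ_hA^\top\big)v\le0\qquad\text{whenever }B^\top v=0 .$$

The matrices $Q_h$ lie in a compact set. Let $Q$ be a limit point as $h\to0$. For $\sigma'<0$, the matrix $R=AQ+QA^\top+2\sigma'Q$ is negative definite on $\ker B^\top$. By Finsler's lemma [4], $R-2\tau BB^\top\prec0$ for large $\tau$. Then $F=-\tau B^\top Q^{-1}$ and $V(x)=x^\top Q^{-1}x$ have the required properties. ∎

In the terminology of [9], $(M,\beta)$-stabilizability implies quadratic $(\sqrt n+2dM,\beta')$-stabilizability for every $\beta'>\beta$. The linear matrix inequalities of that paper therefore characterize general transient bounds up to a factor of order $n$, even when nonlinear controls are allowed.

### 4.2 Constrained systems

John's theorem approximates a symmetric convex body by an ellipsoid within a factor $\sqrt n$. Theorem 3 gives a version that preserves controlled invariance. This measures the conservatism of the invariant ellipsoids used in constrained control [4, 8]. By a *body* we mean a compact convex set that is symmetric about the origin and has nonempty interior.

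**Theorem 5.** *Let $\mathcal K\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ be bodies. Suppose that for every $x\in\mathcal K$ there is $u\in\mathcal U$ with $Ax+Bu\in\mathcal K$. Then there are an ellipsoid $\mathcal E$ and a matrix $F$ such that*

$$\gamma^{-1}\mathcal K\subset\mathcal E\subset\mathcal K,\qquad(A+BF)\mathcal E\subset\mathcal E,\qquad F\mathcal E\subset\mathcal U,$$

*where $\gamma=\sqrt{n+m}+2n$. If the input is unconstrained, one can take $\gamma=\sqrt n+2d$. In that case no $\gamma<\frac2\pi(n-2)$ works for all systems, even if $\mathcal E$ may be an arbitrary set.*

*Proof.* Without the input constraint, use the norm with unit ball $\mathcal K$. Then $\eta_*=1$. Apply Theorem 3 and take $\mathcal E=\{V\le\gamma^{-2}\}$.

With the constraint, add the equation $y_{k+1}=u_k$ and use the norm with unit ball $\mathcal K\times\mathcal U$. The extended system has $n+m$ states, $d=n$ and $\eta_*=1$. We obtain an invariant ellipsoid between $\gamma^{-1}(\mathcal K\times\mathcal U)$ and $\mathcal K\times\mathcal U$. The extended state matrix annihilates $y$, so the gain (7) does not depend on $y$. The closed loop is thus $(x,y)\mapsto((A+BF)x,Fx)$. The projection of the ellipsoid onto the $x$ coordinates has the required properties.

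For the last claim, take a system from Theorem 1 with $N=0$. Let $\mathcal K$ be the set of initial states from which the state can be kept in the Euclidean unit ball. This is a controlled invariant body. It lies in the unit ball and contains the ball of radius $1/\eta_*$. If a set between $\gamma^{-1}\mathcal K$ and $\mathcal K$ is invariant under a static linear feedback, then $\eta_0\le\gamma\eta_*$. Theorem 1 now gives the claim. ∎

### 4.3 Design algorithm

In the Euclidean norm, the construction of Section 4.1 is the standard semidefinite program. Let $\Pi$ be the orthogonal projector onto $\ker B^\top$.

1. Minimize $\gamma^2$ subject to $I\preceq Q\preceq\gamma^2I$ and $\Pi(AQA^\top-Q)\Pi\preceq0$.
2. Use the feedback (7) and the Lyapunov function $V(x)=x^\top Q^{-1}x$.

Theorem 3 shows that this program also gives lower estimates. If it is infeasible, no control law has a finite peak. If its optimal $\gamma$ is finite and $d\ge1$, the computed feedback has peak at most $\gamma$, and every control law has peak at least

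$$\frac{\gamma-\sqrt n}{2d}.$$

## 5 Conclusion

We have compared linear and nonlinear ways of suppressing the peak effect. A static linear feedback with a quadratic Lyapunov function comes within a factor $O(n)$ of the best control, in every norm. In the worst case, neither another static gain nor a linear time-invariant controller with at most $n/2$ internal states improves this order. For unrestricted linear controllers, the worst Euclidean loss is asymptotically $\sqrt{2n/\pi}$.

Three questions remain. The constants $2/\pi$ and $2$ in our bounds for static feedback do not match. Theorem 1 says nothing about controllers with $n$ or more internal states, and we do not know whether $O(n)$ states suffice to bring the loss close to $\sqrt n$. Finally, our examples have large $\eta_*$, so the loss for systems with a prescribed moderate optimal peak is still to be determined.
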